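# Linear Gaussian signals in rational inattention tracking problems with non-Gaussian priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The static quadratic rational inattention tracking problem is solved by a linear Gaussian signal when the prior is Gaussian. This paper determines how much of that result survives for an arbitrary prior with finite variance. In every dimension, some linear Gaussian signal, followed by exact Bayesian updating, keeps the sum of tracking loss and attention cost within a factor $e/(e-1)$ of the optimum. Under a capacity constraint, such a signal with $c>1$ times the capacity comes within a factor $c/(c-1)$ of the optimal loss. Both factors are best possible for linear Gaussian signals. We also give a necessary and sufficient condition on the prior for the Gaussian solution to remain exactly optimal. For dynamic tracking of any process with finite variances, the best possible factor for linear Gaussian signals fixed in advance is 2.

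JEL Classification: D81, D83, E31

Keywords: Rational inattention, non-Gaussian shocks, reverse water-filling, rate distortion

## 1 Introduction

Applied models of rational inattention usually describe agents as observing linear combinations of shocks plus Gaussian noise. With quadratic loss and Gaussian shocks this is exactly optimal, and Theorems 1 and 2 of Fulton (2018) give the signal in closed form. Many economic shocks, however, are skewed, fat-tailed or discrete. The optimal signal is then rarely known, and it can look very different from a noisy linear observation. This paper finds out how much an agent can lose by using a linear Gaussian signal anyway, assuming only that the prior has finite variance.

We begin with a fixed marginal cost of attention. We exhibit a one-parameter family of linear Gaussian signals, one of which always has total cost (tracking loss plus attention cost) at most $e/(e-1)\approx 1.582$ times the optimum over all signals. The family does not depend on the prior. With a fixed capacity, the same family yields an exact worst-case tradeoff between extra capacity and extra loss. For example, twice the capacity suffices to come within twice the optimal loss. Neither result can be improved by allowing other linear Gaussian signals, even for a scalar target.

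Next we identify the priors for which nothing is lost. A linear Gaussian signal is optimal if and only if the canonical shocks that receive attention are jointly Gaussian and the other payoff-relevant shocks satisfy a conditional sub-Gaussian inequality. The signal is then Fulton's. This gives the weakest hypothesis under which his two solutions are optimal.

Finally, we let the target follow any process with finite variances. One time-invariant signal is within a factor 2 of the optimum. No smaller factor holds for all processes if signals are linear Gaussian with loadings fixed in advance, even when the loadings vary over time and involve lags.

Throughout, the agent's action is the exact posterior mean, which is generally nonlinear in the signal. The factors apply to costs, and not to gains relative to paying no attention.

The closest work in economics is Fulton (2018). Related static solutions and dynamic extensions appear in Kőszegi and Matějka (2020), Tanaka et al. (2017), Maćkowiak et al. (2018), Afrouzi and Yang (2021) and Miao et al. (2022), all for Gaussian shocks. For other priors, Rose (1994) and Jung et al. (2019) show that optimal actions are often discrete.

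In information theory, an additive Gaussian signal is known to need at most half a bit *per dimension* more than an optimal signal with the same loss (Zamir and Feder, 1992; Zamir, 1996). Harbuzova et al. (2026) obtain 0.11 bit for Gaussian priors. These bounds say little when attention is scarce relative to the number of shocks, and Østergaard and Zamir (2011) show that the *ratio* of the two information requirements is unbounded. Our results show that ratios become bounded, with sharp constants in every dimension, once loss and information are considered together. Zadik (2026) and arXiv:2612.49174 make dimension-free comparisons between the Gaussian channel and the rate-distortion function after integrating over noise levels.

Several of our tools are borrowed. We use the identity of Guo et al. (2005) and the optimality conditions of Berger (1971) and Csiszár (1974). The exponential distributions behind the constant $e/(e-1)$ come from the ski-rental problem of Karlin et al. (1994).

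## 2 Problem

The target $\alpha\in\mathbb R^n$ has prior $\mu$, with mean $a_-$ and finite covariance matrix $P_-$. We take $P_-$ nonsingular, restricting to the affine span of the prior if necessary. The loss matrix $W\neq0$ is positive semidefinite, and information is measured in nats.

A signal is any random element $y$ of a standard Borel space, jointly distributed with $\alpha$. It leads to the action $a_+=E[\alpha\mid y]$, and its loss and information are
$$L(y)=E[(\alpha-a_+)'W(\alpha-a_+)],\qquad K(y)=I(\alpha;y).$$

**Definition 1:** The fixed marginal cost problem, for $\lambda>0$, and the fixed capacity problem, for $\kappa>0$, are
$$V=\inf_y J(y),\quad J(y)=L(y)+2\lambda K(y),\qquad\text{and}\qquad L^*(\kappa)=\inf\{L(y):K(y)\le\kappa\}.$$

The factor 2 makes $\lambda$ agree with Fulton (2018). Charging for $I(\alpha;a_+)$ gives the same infima, since $a_+$ is itself a signal.

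**Definition 2:** A linear Gaussian signal is $y=Z(\alpha-a_-)+\varepsilon$, where $Z$ is a fixed matrix and $\varepsilon\sim N(0,I)$ is independent of $\alpha$. Its precision is $Z'Z$. We write $V^{\rm lin}$ and $L^{\rm lin}(\kappa)$ for the infima in Definition 1 over these signals.

The statistic $Z'y$ is sufficient, so signals with the same precision have the same loss and information.

Following Fulton (2018), choose $S$ with $SP_-S'=I$ and $W=S'\operatorname{diag}(d_i)S$, where $d_1\ge\dots\ge d_n\geq 0$. The canonical shocks are $\beta=S(\alpha-a_-)$. Let $m=\operatorname{rank}W$, and put $x_i=\sqrt{d_i}\,\beta_i$ for $i\le m$. Then $x=C(\alpha-a_-)$ for a matrix $C$ of full row rank, and
$$W=C'C,\qquad \operatorname{Var}(x)=D=\operatorname{diag}(d_1,\dots,d_m),\qquad L(y)=E\big|x-E[x\mid y]\big|^2 .$$

Let $r$ be the number of $d_i$ exceeding $\lambda$. The *canonical signal* $y_c$ has components
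$$y_{c,i}=\sqrt{d_i/\lambda-1}\;\beta_i+\varepsilon_i,\qquad i\le r,$$
and is uninformative if $r=0$. Fulton's Theorem 1 says that, for a Gaussian prior, $y_c$ is optimal and $V$ equals
$$V^{G}=\sum_{i\le r}\lambda\Big(1+\ln\frac{d_i}{\lambda}\Big)+\sum_{i>r}d_i .$$
For every prior $J(y_c)\le V^G$. Indeed, the best linear estimate attains the Gaussian loss, and the Gaussian law maximizes entropy for a given covariance.

## 3 Solution

### 3.1 Guarantees for an arbitrary prior

For $s\ge0$, let
$$y_s=\sqrt s\,x+\varepsilon ,$$
which has precision $sW$. Guo et al. (2005, Theorem 2) prove that, for any random vector $x$ with finite second moment,
$$K(y_s)=\frac12\int_0^sL(y_{s'})\,ds'. \tag{1}$$

**Lemma 1:** For every signal $z$ and every $s\ge0$,
$$sL(y_s)\le 2K(y_s)\le 2K(z)+sL(z).$$

The second inequality is a chain-rule comparison of the kind used by Zamir (1996) and in arXiv:2612.49174.

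**Theorem 1:** Let the prior have finite variance, and let $\Psi=2\lambda K(y_{1/\lambda})$.

a. If $s$ is drawn from the density $\lambda e^{\lambda s}/(e-1)$ on $[0,1/\lambda]$, then the mean of $J(y_s)$ is exactly $\frac{e}{e-1}\Psi$. Moreover,
$$\Psi\le V\le V^{\rm lin}\le\min\Big\{V^G,\ \frac e{e-1}\Psi\Big\}\le\frac e{e-1}V .$$
In particular, $J(y_s)\le\frac e{e-1}V$ for some fixed $s\in[0,1/\lambda]$.

b. For every $\lambda>0$ and $q<e/(e-1)$, there is a scalar prior with finite support for which, with $W=1$, we have $V^{\rm lin}>qV$.

**Theorem 2:** Consider the fixed capacity problem.

a. For every prior with finite variance, every $\kappa>0$ and every $c>1$,
$$L^{\rm lin}(c\kappa)\le\frac{c}{c-1}L^*(\kappa).$$
If $L^*(\kappa)>0$, the signal $y_s$ with $s=2(c-1)\kappa/L^*(\kappa)$ meets this bound.

b. For every $c\ge1$ and $q<c/(c-1)$, there are a scalar three-point prior and a capacity $\kappa>0$ for which, with $W=1$, we have $L^{\rm lin}(c\kappa)>qL^*(\kappa)$. For $c=1$ this covers every finite $q$.

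### 3.2 Exact optimality

Write $x_A=(x_1,\dots,x_r)'$ and $x_B=(x_{r+1},\dots,x_m)'$.

**Theorem 3:** For a prior with finite nonsingular covariance and $\lambda>0$, the following are equivalent.

a. Some linear Gaussian signal attains $V$.

b. $V=V^G$.

c. The vector $x_A$ is Gaussian and, for every $\theta\in\mathbb R^{m-r}$,
$$E\big[e^{\theta'x_B}\mid y_c\big]\le e^{\lambda|\theta|^2/2}\quad\text{almost surely.} \tag{2}$$

When these hold, $y_c$ is optimal, and every optimal linear Gaussian signal has the same precision as $y_c$.

**Corollary:** Given $\kappa>0$, let $\lambda$ solve $\kappa=\frac12\sum_{d_i>\lambda}\ln(d_i/\lambda)$, as in Fulton's Theorem 2. Some linear Gaussian signal solves the fixed capacity problem if and only if condition (c) holds at this $\lambda$. In that case $y_c$ solves it, and $L^*(\kappa)=\sum_i\min\{d_i,\lambda\}$.

Gaussian priors satisfy (c), because $x_B$ is independent of $y_c$ and has covariance at most $\lambda I$. The condition also permits ignored shocks that are discrete or dependent on the others. By Hoeffding's lemma, it holds whenever $x_A$ is Gaussian, $E[x_B\mid x_A]=0$ and $|x_B|^2\le\lambda$. It fails at every $\lambda$ if some $x_i$ has exponential or heavier tails.

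## 4 Dynamic tracking

Now let $\alpha_1,\alpha_2,\dots$ be any process in $\mathbb R^n$ with finite variances, and write $\alpha^t=(\alpha_1,\dots,\alpha_t)$. A signal process $(z_t)$ is *causal* if $z_t$ is independent of future targets given $(\alpha^t,z^{t-1})$. At date $t$ the agent takes the action $E[\alpha_t\mid z^t]$, incurs expected loss $L_t$ with loss matrix $W$, and processes $K_t=I(\alpha^t;z_t\mid z^{t-1})$.

**Definition 3:** Given weights $\rho_1\ge\rho_2\ge\dots\ge0$, let $V$ be the infimum of
$$J=\sum_t\rho_t(L_t+2\lambda K_t)$$
over causal signals. Let $V^{\rm lin}$ be the infimum over linear Gaussian signals $y_t=Z_t\alpha^t+\varepsilon_t$. Here the matrices $Z_t$ are deterministic, and the standard Gaussian noises are independent of one another and of the target.

The weights include finite horizons and geometric discounting.

**Theorem 4:** Consider the dynamic problem.

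a. For every target process with finite variances and all such weights, the signal $y_t=(W/\lambda)^{1/2}\alpha_t+\varepsilon_t$ has $J\le2V$.

b. For every $\lambda>0$ and $q<2$, there is an undiscounted finite-horizon problem with $W=1$ and a scalar target taking finitely many paths for which $V^{\rm lin}>qV$.

### 4.1 Illustration: rare events

All three lower bounds come from one family of priors. An unrestricted agent can watch for large rare events while ignoring small ones. A linear signal precise enough to detect the large events also spends attention on the small ones, without revealing enough about them to change the action. The underlying detection threshold is familiar from sparse estimation (Donoho and Johnstone, 1994), and a rare component also drives the example of Østergaard and Zamir (2011).

Let $n=1$ and $W=1$. Fix a horizon $T$, *profiles* $v_1,\dots,v_M\in\mathbb R^T$ and weights $w_j>0$. For large $h$, let
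$$\alpha^T=\sqrt{2h}\,v_j\quad\text{with probability }p_j=w_je^{-h},$$
and let $\alpha^T=0$ with the remaining probability $p_0$. Put $u=2he^{-h}$, and let $L$ and $K$ denote undiscounted totals. For a linear Gaussian signal, define
$$B_{jt}=\sum_{\tau\le t}|Z_\tau v_j^\tau|^2 .$$
The static problem is the case $T=1$.

**Lemma 2:** For these priors the following hold.

a. For each $\eta\in(0,1)$ and all sufficiently large $h$, every linear Gaussian signal satisfies
$$\frac{2K}u\ge\sum_jw_j\min\{1,B_{jT}\}-\eta,\qquad \frac Lu\ge\sum_{j,t}w_jv_{jt}^2\,\mathbf 1\{B_{jt}\le1-\eta\}-\eta .$$

b. If $\lambda=1$, then $\liminf_{h\to\infty}V^{\rm lin}/u\ge\inf_{(Z_t)}\Phi$, where
$$\Phi=\sum_jw_j\phi_j,\qquad \phi_j=\min\{1,B_{jT}\}+\sum_tv_{jt}^2\,\mathbf 1\{B_{jt}\le1\}.$$

c. Let $\mathcal A$ be a set of profiles whose nonzero entries exceed in absolute value all entries of the other profiles. Then, as $h\to\infty$, some causal signal has
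$$\frac{2K}u\le\sum_{j\in\mathcal A}w_j+o(1),\qquad \frac Lu\le\sum_{j\notin\mathcal A}w_j|v_j|^2 .$$

The lemma also explains why Theorem 1 needs signals other than $y_c$. Take $T=M=w_1=\lambda=1$. For large $h$ the variance is below $\lambda$, so $y_c$ is uninformative and costs $(1+o(1))uv_1^2$. By part (c), $V\le(1+o(1))u$. Since $v_1$ is arbitrary, $J(y_c)/V$ is unbounded over priors.

## 5 Application: price setting

In the price-setting problem of Fulton (2018, Section 5.1), a firm tracks a profit-maximizing price $p^*=w'\alpha$, so $W=ww'$. The signals $y_s$ are then observations of $p^*$ with Gaussian noise.

Suppose that $\operatorname{Var}(p^*)>\lambda$. By Theorem 3, a linear Gaussian signal is exactly optimal if and only if $p^*$ is Gaussian, whatever the distribution of the individual shocks. For any other distribution with finite variance, Theorem 1 shows that a suitable noise level raises total cost by less than 58.2 percent. If $p^*$ follows an arbitrary process with finite variances, Theorem 4 shows that observing it each period with noise variance $\lambda$ at most doubles total cost.

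## 6 Conclusion

In the static quadratic problem, linear Gaussian signals are exactly optimal only under the condition of Theorem 3. Their worst-case cost ratio over priors with finite variance is $e/(e-1)$, and the corresponding dynamic ratio is 2. The lower bounds concern loadings fixed in advance. We leave open whether loadings that respond to earlier signal realizations give smaller constants.

## 7 Appendices

### 7.1 Appendix A: Proofs

Lemma 2 is proved in Section 7.1.7, independently of the theorems.

#### 7.1.1 Proof of Lemma 1

The loss $L(y_s)$ is nonincreasing in $s$, because a less precise signal can be obtained from a more precise one by rescaling and adding noise. The first inequality therefore follows from (1).

For the second, take $\varepsilon$ independent of $(\alpha,z)$, and let $\hat x=E[x\mid z]$. Then
$$K(y_s)=I(x;y_s)\le I(x;z)+I(x;y_s\mid z).$$
The first term is at most $K(z)$. Mutual information is at most the average relative entropy of the signal's conditional law with respect to any reference law. Conditional on $z$, use the reference $N(\sqrt s\,\hat x,I)$. This gives
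$$I(x;y_s\mid z)\le E\,{\rm KL}\big(N(\sqrt s\,x,I)\,\|\,N(\sqrt s\,\hat x,I)\big)=\tfrac s2E|x-\hat x|^2=\tfrac s2L(z).\qquad\blacksquare$$

#### 7.1.2 Proof of Theorem 1

**Part (a):** Lemma 1 with $s=1/\lambda$ gives $\Psi\le J(z)$ for every $z$, so $\Psi\le V$. By (1), for almost every $s$,
$$\frac{d}{ds}\big[2e^{\lambda s}K(y_s)\big]=e^{\lambda s}J(y_s).$$
The function in brackets is absolutely continuous and vanishes at zero. Hence
$$\int_0^{1/\lambda}\frac{\lambda e^{\lambda s}}{e-1}J(y_s)\,ds=\frac{e}{e-1}\Psi .$$
Some $s$ does no worse than this average. Finally, $V^{\rm lin}\le J(y_c)\le V^G$.

**Part (b):** By rescaling the target we may take $\lambda=1$. Let
$$g(\xi,s)=\min\{\xi,s\}+\mathbf 1\{s\le\xi\}.$$
If $\xi$ is exponential with mean one, then $Eg(\xi,s)=1$ for all $s\ge0$, while $E\min\{\xi,1\}=1-1/e$.

Fix an integer $k\geq 2$. For $j=1,\dots,k^2$, put $\xi_j=j/k$ and $\pi_j=\Pr(\xi_j-1/k<\xi\le\xi_j)$. Apply Lemma 2 with $T=1$, $v_j=\xi_j^{-1/2}$ and $w_j=\pi_j\xi_j$.

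A signal of precision $s$ has $B_{j1}=s/\xi_j$. Since $g$ is nondecreasing in $\xi$ and at most $\xi+1$,
$$\Phi=\sum_j\pi_jg(\xi_j,s)\ge1-E[(\xi+1)\mathbf 1\{\xi>k\}]=1-(k+2)e^{-k}.$$
Lemma 2(c) with $\mathcal A=\{j:\xi_j\le1\}$ gives
$$\limsup_{h\to\infty}V/u\le\sum_j\pi_j\min\{\xi_j,1\}\le1-1/e+1/k .$$
Use Lemma 2(b), taking first $k$ and then $h$ large. $\blacksquare$

#### 7.1.3 Proof of Theorem 2

**Part (a):** Let $\ell\ge L^*(\kappa)$ be positive, and put $s=2(c-1)\kappa/\ell$. Taking the infimum over feasible $z$ in Lemma 1 gives
$$K(y_s)\le\kappa+s\ell/2=c\kappa,\qquad L(y_s)\le\frac{2c\kappa}s=\frac c{c-1}\ell .$$
Take $\ell=L^*(\kappa)$ if this is positive, and let $\ell\downarrow0$ otherwise.

**Part (b):** Choose $b>c-1$ with $(1+b)/b>q$. Apply Lemma 2 with $T=1$, $(v_1,w_1)=(1,1)$ and $(v_2,w_2)=(2^{-1/2},2b)$. Choose $\eta>0$ small enough that
$$(1-\eta)(1+b)-\eta>c(1+\eta),\qquad 1+b-\eta>qb .$$
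Let $\kappa=(1+\eta)u/2$. For large $h$, Lemma 2(c) with $\mathcal A=\{1\}$ gives $L^*(\kappa)\le bu$.

By Lemma 2(a), a linear Gaussian signal of precision $s>1-\eta$ has
$$2K/u\ge(1-\eta)(1+b)-\eta,$$
so it uses more than $c\kappa$. A signal of precision $s\le1-\eta$ has $L\ge(1+b-\eta)u$. Thus $L^{\rm lin}(c\kappa)\ge(1+b-\eta)u>qL^*(\kappa)$. $\blacksquare$

#### 7.1.4 Proof of Theorem 3

Assume $a_-=0$. We first derive the classical optimality conditions in the form we need.

**Optimality conditions.** Let $\omega(x,b)=\exp(-|x-b|^2/2\lambda)$. For a probability law $\nu$ on $\mathbb R^m$ with finite second moment, put
$$g_\nu(x)=\int\omega(x,b)\,\nu(db),\qquad F(\nu)=-E\ln g_\nu(x).$$
By Jensen's inequality, $0\le F(\nu)<\infty$. Given a signal $y$ with law $Q$, let $\nu$ be the law of $\hat x(y)=E[x\mid y]$. We claim that $y$ attains $V$ if and only if

(i) the law of $(\alpha,y)$ has density $\omega(x,\hat x(y))/g_\nu(x)$ with respect to $\mu\otimes Q$, and

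(ii) $E[\omega(x,b)/g_\nu(x)]\le1$ for every $b\in\mathbb R^m$.

Let $\Pi$ be the probability law with the density in (i). Expanding the logarithm of that density gives
$$J(y)/2\lambda={\rm KL}(\text{law}(\alpha,y)\,\|\,\Pi)+F(\nu).$$
Conversely, for any $\nu'$, consider the signal $b$ whose joint density with $\alpha$ is $\omega(x,b)/g_{\nu'}(x)$ with respect to $\mu\otimes\nu'$. Its loss is at most $E|x-b|^2$. Using $\nu'$ as a reference law, its information is at most $F(\nu')-E|x-b|^2/2\lambda$. Hence $V=2\lambda\inf F$, and $y$ is optimal exactly when (i) holds and $\nu$ minimizes $F$.

If (ii) holds, then $F(\nu)-F(\nu')\le\ln E[g_{\nu'}/g_\nu]\le0$ for every $\nu'$. If $\nu$ minimizes $F$, comparison with $(1-t)\nu+t\delta_b$ gives
$$E\Big[t^{-1}\ln\big(1+t(\omega(x,b)/g_\nu(x)-1)\big)\Big]\le0 .$$
For $t\le1/2$ the integrand is at least $-2\ln2$. Fatou's lemma as $t\downarrow0$ gives (ii), and the claim follows.

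**(a) implies (c).** Let $y=Z\alpha+\varepsilon$ be optimal. Equate the density in (i) with the one given by the Gaussian likelihood, and take logarithms. For some functions $f_1$ and $f_2$,
$$\alpha'\big(Z'y-C'\hat x(y)/\lambda\big)=f_1(\alpha)+f_2(y)\qquad\mu\otimes Q\text{-almost everywhere.}$$
Subtract this identity at two values of $y$. Since $P_-$ is nonsingular, no nonzero linear function of $\alpha$ is almost surely constant. Thus $Z'y-C'\hat x(y)/\lambda$ is almost surely constant, and the constant is zero because its mean is zero.

The law $Q$ has a positive density and $C'$ is injective. It follows that, for some matrix $H$,
$$Z=HC,\qquad \hat x(y)=\lambda H'y. \tag{3}$$
Put $\Gamma=H'H$. The orthogonality condition $E[(x-\hat x)y']=0$ reads $DH'=\lambda H'(HDH'+I)$, so
$$D\Gamma=\lambda\Gamma D\Gamma+\lambda\Gamma .$$
The right side is symmetric, so $D$ and $\Gamma$ commute. On a common eigenvector with eigenvalues $(d,\gamma)$, either $\gamma=0$ or $\gamma=1/\lambda-1/d>0$.

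By (i), the posterior has density $\omega(x,\hat x(y))/g_\nu(x)$ with respect to $\mu$. Condition (ii) at $b=\hat x(y)+\lambda\theta$ therefore gives
$$E\big[e^{\theta'(x-\hat x(y))}\mid y\big]\le e^{\lambda|\theta|^2/2}. \tag{4}$$
If $\Gamma\theta=0$, then $\theta'\hat x=0$ by (3). Taking expectations in (4) and expanding to second order along multiples of $\theta$ yields $\theta'D\theta\le\lambda|\theta|^2$. Thus $\gamma=0$ forces $d\le\lambda$, and
$$\Gamma=\operatorname{diag}\big(\max\{1/\lambda-1/d_i,0\}\big).$$
So $y$ has the precision of $y_c$, and we may take $y=y_c$. Then (4) gives (2).

It remains to show that $x_A$ is Gaussian when $r\geq 1$. Let $f$ be the density of $y_c$. Differentiating the Gaussian convolution gives Tweedie's formula,
$$\nabla\ln f(y)=E[Hx\mid y]-y.$$
This is linear in $y$ by (3), so $y_c$ is Gaussian. Dividing its characteristic function by that of $\varepsilon$ shows that $Hx$, and hence $x_A$, is Gaussian.

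**(c) implies (b).** By Jensen's inequality, (2) implies $E[x_B\mid y_c]=0$. Gaussian updating shows that $x_A\mid y_c\sim N(\hat x_A,\lambda I)$. Here $\hat x_A$ is an invertible linear function of $y_c$ and has a positive density on $\mathbb R^r$.

Let $f_A$ be the density of $x_A$, and let $\varphi_\lambda$ be the $N(0,\lambda I)$ density on $\mathbb R^r$. Then
$$g_\nu(x)=(2\pi\lambda)^{r/2}f_A(x_A)e^{-|x_B|^2/2\lambda},$$
and therefore
$$\frac{\omega(x,b)}{g_\nu(x)}=\frac{\varphi_\lambda(x_A-b_A)}{f_A(x_A)}\exp\Big(\frac{b_B'x_B}\lambda-\frac{|b_B|^2}{2\lambda}\Big).$$
The first factor is read as 1 if $r=0$. Because $y_c$ depends on $\alpha$ only through $x_A$, this factor is the density with respect to $\mu$ of the law of $\alpha$ given $\hat x_A=b_A$.

Setting $b_B=0$ gives (i). For each $b_B$, inequality (2) gives (ii) for almost every $b_A$, and Fatou's lemma extends it to every $b_A$. Hence $y_c$ is optimal. Its loss is $\sum_i\min\{d_i,\lambda\}$ and its information is $\frac12\sum_{i\le r}\ln(d_i/\lambda)$, so $V=V^G$.

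**(b) implies (a).** This follows from $J(y_c)\le V^G$. $\blacksquare$

#### 7.1.5 Proof of Corollary to Theorem 3

Under (c), the signal $y_c$ minimizes $L+2\lambda K$ and has $K=\kappa$. It therefore solves the fixed capacity problem, with the stated loss.

Conversely, let a linear Gaussian signal $y$ solve that problem. Its posteriors are equivalent to the prior, so $L^*(\kappa)=L(y)>0$. The function $L^*$ is nonincreasing. It is convex, by randomizing between signals, and it tends to zero, by quantizing $x$. It therefore has a subgradient $-2\lambda'<0$ at $\kappa$. For every signal $z$,
$$L(z)+2\lambda'K(z)\ge L^*(\kappa)+2\lambda'\kappa\ge L(y)+2\lambda'K(y).$$
Thus $y$ is optimal at marginal cost $\lambda'$, and taking $z=y$ shows that $K(y)=\kappa$. Theorem 3 gives (c) at $\lambda'$, together with $\kappa=\frac12\sum_{d_i>\lambda'}\ln(d_i/\lambda')$. Hence $\lambda'=\lambda$. $\blacksquare$

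#### 7.1.6 Proof of Theorem 4

**Part (a):** For a causal signal $z$, the chain rule gives $\sum_{t\le T}K_t(z)=I(\alpha^T;z^T)$. Apply the second inequality of Lemma 1 to the stacked target $\alpha^T$, with $s=1/\lambda$. Estimating $\alpha_t$ from $z^T$ is no worse than estimating it from $z^t$, so
$$2\lambda\sum_{t\le T}K_t(y)\le\sum_{t\le T}\big(L_t(z)+2\lambda K_t(z)\big).$$
The first inequality of Lemma 1, applied conditionally on $y^{t-1}$, gives $L_t(y)\le2\lambda K_t(y)$. Thus every partial sum of the period costs of $y$ is at most twice the corresponding sum for $z$. Summation by parts extends this to nonincreasing weights.

**Part (b):** Take $\lambda=1$. Fix a large integer $k$, and let $T=k^{k^2}$. For $i=0,\dots,k^2$, divide the dates into $k^i$ consecutive blocks of equal length, called the blocks of level $i$. Each block of level $i<k^2$ has $k$ children. We apply Lemma 2 with two kinds of profile.

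- The *background* profiles are $\sigma/(2T)$ for $\sigma\in\{-1,1\}^T$. They have equal weights, totalling $4T$.
- For each block $G$ of level $i<k^2$, the *block* profiles equal $\pm\sqrt{3/|G|}$ on $G$, with all sign patterns, and vanish elsewhere. They have equal weights, totalling $k^{-2-i}$.

The block weights sum to one, and the background profiles have $\sum_jw_j|v_j|^2=1$. Lemma 2(c), with $\mathcal A$ the set of block profiles, gives $\limsup_hV/u\le2$. By Lemma 2(b), it suffices to show that $\Phi\ge4-o(1)$ as $k\to\infty$, uniformly over $(Z_t)$.

Let $\zeta_{t\tau}$ be the column of $Z_t$ that multiplies $\alpha_\tau$. For a block $G$, put
$$f(G)=\frac1{|G|}\sum_{\tau,t\in G,\ \tau\le t}|\zeta_{t\tau}|^2 ,$$
and let $f_0$ be the value for the whole horizon.

*Step 1: the background.* The expression $\sum_t|Z_t\sigma^t|^2$ is a positive semidefinite quadratic form in $\sigma$ with trace $Tf_0$. Over the background profiles, $B_{jT}$ therefore has average $f_0/(4T)$ and is at most $f_0/4$.

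If $f_0>4$, then $\min\{1,B_{jT}\}\ge4B_{jT}/f_0$, and the background alone contributes at least 4 to $\Phi$. Assume from now on that $f_0\le4$. The background then contributes exactly $1+f_0$.

*Step 2: precision is nearly even within most blocks.* Draw a block profile at random according to the weights. Let $G$ be its block, let $f_1,\dots,f_k$ be the values of $f$ on the children of $G$, and let $\bar f$ be their average. Then $\bar f\le f(G)$. Telescoping over the $k^2$ levels gives
$$E\bar f\le f_0,\qquad E[f(G)-\bar f]\le4/k^2. \tag{5}$$

Let $\psi(a)=1/(1+a)$. Since $\psi$ is decreasing,
$$\frac1k\sum_l\psi(f_l)-\psi(f(G))\ \ge\ \frac1k\sum_l\psi(f_l)-\psi(\bar f)=\frac1k\sum_l\frac{(f_l-\bar f)^2}{(1+f_l)(1+\bar f)^2}.$$
The expectation of the left side telescopes and is at most $1/k^2$. Fix $\delta\in(0,1)$. If $\bar f<3$ and some $|f_l-\bar f|>\delta$, the right side is at least $\delta^2/(80k)$. Hence
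$$\Pr\big(\bar f<3,\ \max_l|f_l-\bar f|>\delta\big)\le\frac{80}{k\delta^2}. \tag{6}$$

*Step 3: evidence accumulates nearly linearly.* Let $B_{(l)}$ be the value of $B_{jt}$ at the last date of child $l$. For $t$ in that child, split $Z_tv_j^t$ into the part due to dates in the same child and the part due to earlier children. Let $Y_l$ be the sum of the squared norms of the first parts over child $l$. Let $R$ be the sum of the squared norms of the second parts over all of $G$. The triangle inequality gives
$$\Big|\sqrt{B_{(l)}}-\sqrt{Y_1+\dots+Y_l}\Big|\le\sqrt R. \tag{7}$$
Averaging over signs gives $E[R\mid G]=3(f(G)-\bar f)$, so $ER\le12/k^2$ by (5).

Given $G$, the $Y_l$ are independent, with means $3f_l/k$. Each is a positive semidefinite quadratic form in independent signs, so its variance is at most twice its squared mean. When every $f_l\le4$, the variances sum to at most $288/k$.

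Kolmogorov's maximal inequality and (6) now show that, on $\{\bar f<3\}$, the sums $Y_1+\dots+Y_l$ differ from $3\bar fl/k$ by an amount that tends to zero in probability, uniformly in $l$. Since $3\bar fl/k\le9$ there, (7) gives the same conclusion for $B_{(l)}$. Thus, for each fixed $\delta$,
$$\Pr\big(\bar f<3,\ \max_l|B_{(l)}-3\bar fl/k|>\delta\big)\to0, \tag{8}$$
uniformly over signals with $f_0\le4$.

*Step 4: the cost.* By Step 1 and (5), $\Phi\ge E[1+\bar f+\phi_j]$. The integrand is nonnegative, and it is at least 4 if $\bar f\ge3$. If $\bar f<3$ and the event in (8) does not occur, then
$$\phi_j\ge\min\{1,B_{(k)}\}+\frac3k\,\#\{l:B_{(l)}\le1\}\ge\min\{1,3\bar f\}+\min\{3,1/\bar f\}-4\delta-\frac3k .$$
For every $a\ge0$, reading $1/0$ as $\infty$,
$$1+a+\min\{1,3a\}+\min\{3,1/a\}\ge4 .$$
Indeed, the left side is $4+4a$ for $a\le1/3$ and $2+a+1/a$ otherwise. Hence $\Phi\ge4-4\delta-o(1)$, and $\delta$ is arbitrary. $\blacksquare$

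#### 7.1.7 Proof of Lemma 2

Let $P_j$ be the law of the signal under profile $j$, and let $P_0$ be its law under the zero path. Let $\ell_{jt}$ be the log likelihood ratio of $P_j$ to $P_0$ based on $y^t$. Under $P_j$,
$$\ell_{jt}\sim N(hB_{jt},\,2hB_{jt}).$$

**Part (a):** We start with information. With $\bar P=\sum_{j\ge0}p_jP_j$,
$$K\ge\sum_{j\ge1}p_j\,{\rm KL}(P_j\|\bar P).$$
Fix $j$, let $b=\min\{1,B_{jT}\}$, and let $U=\{\ell_{jT}\ge hb-h^{2/3}\}$. For $h\ge1$, Chebyshev's inequality gives $P_j(U^c)\le4h^{-1/3}$, whatever the value of $B_{jT}$. Markov's inequality gives $P_0(U)\le\exp(-hb+h^{2/3})$, so
$$\bar P(U)\le\Big(1+\sum_iw_i\Big)\exp(-hb+h^{2/3}).$$
By the data processing inequality,
$${\rm KL}(P_j\|\bar P)\ge P_j(U)\ln\frac1{\bar P(U)}-\ln2\ge hb-o(h),$$
uniformly over signals. Multiplying by $2p_j/u=w_j/h$ and summing proves the first bound.

For the loss, let $a$ be the action at date $t$, and put $a_j=\sqrt{2h}\,v_{jt}$. Then
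$$L_t=\sum_{j\ge1}E_0\Big[\frac{p_0}Ma^2+p_je^{\ell_{jt}}(a-a_j)^2\Big].$$
Minimizing each bracket separately over $a$ gives
$$L_t\ge\sum_{j\ge1}p_ja_j^2\,E_j\Big[\big(1+Mw_je^{\ell_{jt}-h}/p_0\big)^{-1}\Big].$$
Here $p_ja_j^2=uw_jv_{jt}^2$. By Chebyshev's inequality, the expectation tends to one uniformly over $B_{jt}\le1-\eta$. Summing over $t$ proves the second bound.

**Part (b):** Add the two bounds in (a). The result is $J/u\ge(1-\eta)\Phi-2\eta$, with $\Phi$ evaluated at the matrices $Z_t/\sqrt{1-\eta}$. Take the infimum over signals, let $h\to\infty$, and then let $\eta\downarrow0$.

**Part (c):** Let $z_t=\alpha_t$ if the realized profile is in $\mathcal A$, and let $z_t=0$ otherwise. By the assumption on $\mathcal A$, this is a threshold function of $\alpha_t$, so it is causal. Its information is at most its entropy, which is at most
$$\sum_{j\in\mathcal A}p_j\ln(1/p_j)+O(e^{-h})=\frac u2\Big(\sum_{j\in\mathcal A}w_j+o(1)\Big).$$
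Using $z_t$ itself as the action gives total loss $u\sum_{j\notin\mathcal A}w_j|v_j|^2$, and the posterior mean does no worse. $\blacksquare$
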